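\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\medskip\noindent{\em Proof.} }
\newcommand{\epf}{\hfill $\Box$\medskip}

\title{\LARGE \bf
Learning With and Without Recall in a Dynamic Social Network:\\ A Flow Law
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We determine how fast rational agents learn an unknown real number, the ``truth,'' when they hear one another's estimates through Gaussian noise over an arbitrary sequence of directed graphs. The mean squared error of an agent is of order $1/(1+F)$, where $F$ is the largest number of disjoint chains of signals leading from the truth to her. The implied constants depend on the number $n$ of agents but not on the network or the time, and no connectivity is assumed. The law holds for Bayesian agents with perfect recall, for Bayesian agents who remember only their current estimate, in every Nash equilibrium of forward-looking agents, and for an explicit local averaging rule. It gives a necessary and sufficient condition for truthful consensus, and it shows that forgetting multiplies the error by at most $e^{O(n)}$. This factor cannot be made polynomial: on some networks, agents with recall unwittingly run a feedback code and gain a factor $e^{\Omega(n^{1/3})}$.
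\end{abstract}

\section{Introduction}

Most of what people know reaches them secondhand, through noisy reports from a changing set of contacts. Which patterns of contact allow them to learn the truth? At what speed? How much must they remember? A fully rational agent conditions on everything she has ever heard, which is computationally hard in general~\cite{HJMR}. Rahimian and Jadbabaie~\cite{RJ} therefore proposed to study agents without recall, in the hope that little is lost by forgetting.

Wang and Chazelle~\cite{WC} took this program to dynamic networks with Gaussian noise. They assumed that each agent hears the truth directly once every $\kappa$ steps, and proved that the expected beliefs converge at the rate $O(t^{-1/(2d\kappa)})$, where $d$ is the maximum outdegree. They also observed that extra links can slow learning, and that hearing the truth infinitely often may not suffice. Their agents have two handicaps: they forget, and they treat a peer's signal as if it came from the truth. This leaves open which handicap causes the failures, and how well agents with unlimited memory would do.

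We answer both questions on every dynamic network. Let $F$ be the largest number of disjoint time-respecting chains of signals from the truth to a given agent at a given time. Our main result is that her mean squared error is of order $1/(1+F)$. This holds whether the agents remember everything or only their current estimate, and whether they are myopic or strategic. The prior need not be Gaussian. The same order is attained by an averaging rule in which an agent stores two numbers and knows nothing about the network except the confidence declared by her current neighbors.

Forgetting therefore never changes the order of the learning rate. The failures found in~\cite{WC} disappear once a signal is weighted according to its sender's confidence. Truthful consensus then holds exactly when the edges that recur forever connect everyone to the truth, and extra links can hurt by no more than a constant factor.

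The lower bound on the error is the delicate half. The usual cut-set argument~\cite{ASD} charges a constant number of bits to each signal, so it leaves room for an error exponentially small in $F$. Agents who coded their messages could indeed reach such an error, by feeding the listener an amplified copy of her own mistake as in the scheme of Schalkwijk and Kailath~\cite{SK}. We show that rational agents cannot sustain such a code: there is always a cut of $e^{O(n)}F$ signals whose senders have {\em total} mean squared error $O(n)$. They can sustain it for a while, however, and this makes the worst-case value of memory superpolynomial in $n$.

\medskip
\noindent
\textbf{Further background.} \
The closest comparison of limited and unlimited memory is due to Feinerman and Korman~\cite{FK}. They proved that confidence-weighted averaging competes with the best algorithm when agents who meet always have disjoint histories, and they left dependent meeting patterns to future work. We allow all patterns, but our benchmark is different, since theirs may exchange arbitrary noiseless messages. Memoryless rules for finite state spaces on fixed circles and trees appear in~\cite{RJ2}. Mossel, Olsman and Tamuz~\cite{MOT} analyzed Gaussian agents with perfect recall on a fixed graph with noiseless links.

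For noisy links, Leonard and Olshevsky~\cite{LO} obtained a squared error of order $t^{\eps-1}\ln t$ on uniformly connected undirected graph sequences. Nedi\'c, Olshevsky and Uribe~\cite{NOU} treated directed sequences with noiseless links. Slow learning arises in other Gaussian models, where a public estimate crowds out private information~\cite{Vives,KR,DR}. For finitely many states and actions, limits on the speed of rational learning were proved in~\cite{HMST,HST}.

Several of our tools are borrowed. Inequality~\eqref{eq:A2} is a quantitative form of the improvement principle of social learning~\cite{BF,ADLO}. Fusing estimates under worst-case correlation is the idea behind covariance intersection~\cite{JU}. Bounding a patient agent's loss by a myopic deviation is standard~\cite{MST,HST}, as is the study of disjoint time-respecting paths~\cite{KKK}.

\medskip
\noindent
\textbf{Organization.} \
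Section~\ref{sec:model} sets up the model and states the results. Section~\ref{sec:var} constructs the cuts and bounds the error from above. Section~\ref{sec:info} uses the same cuts to bound it from below. Section~\ref{sec:price} shows that the dependence on $n$ cannot be removed from either bound.

\section{Preliminaries}\label{sec:model}

\subsection{The Model}

There are $n$ learning agents $1,\dots,n$ and an agent $0$ who holds the truth $\theta$. The truth is a real random variable with mean $0$, variance $\sigma_0^2=1/\tau_0$ and finite differential entropy $h(\theta)$. We put
$$\Lambda:=2\pi e\,\sigma_0^2\,e^{-2h(\theta)}\ge 1,$$
so that $\Lambda=1$ for a Gaussian prior.

The network is an arbitrary sequence $(G_t)_{t\ge0}$ of loopless directed graphs on $\{0,\dots,n\}$. An edge $(i,j)$ of $G_t$ means that $i$ {\em hears} $j$ at time $t$. Agent $0$ hears no one. As in~\cite{WC}, the sequence is fixed independently of the truth and the noise. We write $G_\infty$ for the graph of the edges that occur infinitely often.

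\subsection{Information Transfer}

At time $t$, agent $j$ holds an estimate $x_{t,j}$ and emits the signal
$$a_{t,j}=x_{t,j}+u_{t,j}+\eps_{t,j}.$$
The $\eps_{t,j}$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\theta$, and $\tau:=\sigma^{-2}$. For the truth, $x_{t,0}=\theta$ and $u_{t,0}=0$.\footnote{The truth's signal is thus noisy, as in the verbal description of the model in~\cite{WC}. The matrix recursion there sets its variance to zero.}

The term $u_{t,j}$ accommodates two conventions. It is $0$ if agents report their estimates. If they report a sample from their belief, as in~\cite{WC}, it is the deviation of that sample from its mean. In general, for $j>0$, both $x_{t,j}$ and $u_{t,j}$ are functions of the signals heard by $j$ before time $t$ and of independent private randomness. Given $\theta$, the estimates up to time $t$ and the earlier signals, the $u_{t,j}$ are independent and centered.

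We measure the error by
$$R_{t,i}:=\E(x_{t,i}-\theta)^2,$$
and speak of {\em truthful consensus} if $R_{t,i}\to0$ for all $i$.

We identify the signal $a_{t,j}$ with the pair $(t,j)$. A {\em chain} to $(t,i)$ is a sequence of signals $(t_1,i_0),\dots,(t_k,i_{k-1})$ with $i_0=0$ and $t_1<\dots<t_k<t$ such that, setting $i_k=i$, each $i_l$ hears $i_{l-1}$ at time $t_l$. The empty chain leads to $(t,0)$. For $i>0$, the {\em flow} $F_{t,i}$ is the largest number of chains to $(t,i)$ no two of which share a signal.

Everything below remains valid if each listener receives an independently generated signal. One then counts these as distinct signals.

\subsection{Updating Beliefs}

We consider three kinds of agents. The first two know the network.

\smallskip
{\em Bayesian agents.} The belief of $i$ is the law of $\theta$ given her information $\mathcal I_{t,i}$, and $x_{t,i}$ is its mean. Initially she has no information. {\em With recall}, $\mathcal I_{t+1,i}$ consists of $\mathcal I_{t,i}$ and the signals she hears at time $t$. {\em Without recall}, it consists of $x_{t,i}$ and those signals. In contrast with~\cite{WC}, she uses the correct likelihood in both cases.

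\smallskip
{\em Strategic agents.} They have perfect recall and $u_{t,i}=0$, and they observe nothing but signals. Agent $i$ chooses her estimates to minimize $\sum_t\delta^tR_{t,i}$, where $0<\delta<1$. She may distort them in order to influence what she hears later. We consider any Nash equilibrium, pure or mixed.

\smallskip
{\em The confidence rule.} Agent $i$ holds the belief $\mathcal N(x_{t,i},v_{t,i})$, starting from $\mathcal N(0,\sigma_0^2)$, and $v_{t,0}=0$. Call $w=(w_j)$ {\em admissible} if it is nonnegative, is supported on the agents she hears at time $t$, and has sum $W\le1$. She picks an admissible $w$ that minimizes
$$(1-W)v_{t,i}+\sum_j\bigl(w_jv_{t,j}+w_j^2(\sigma^2+v_{t,j})\bigr),$$
takes the minimum as $v_{t+1,i}$, and sets
$$x_{t+1,i}=(1-W)x_{t,i}+\sum_jw_ja_{t,j}.$$
With a single neighbor, the weight is
$$w_j=\min\Bigl\{1,\frac{(v_{t,i}-v_{t,j})_+}{2(\sigma^2+v_{t,j})}\Bigr\}.$$
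She must be told the numbers $v_{t,j}$ of her current neighbors. These are deterministic and reveal nothing about $\theta$.

\subsection{Expressing the Dynamics as an Inequality}

Let $K\ge1$. A learning process is {\em $K$-attentive} if there are numbers $v_{t,i}\ge0$, with $v_{t,0}=0$ and $v_{0,i}=\sigma_0^2$ for $i>0$, such that
\begin{equation}\label{eq:A1}
R_{t,i}\le Kv_{t,i},\qquad \E u_{t,i}^2\le v_{t,i},
\end{equation}
and, for every admissible $w$,
\begin{equation}\label{eq:A2}
\begin{split}
v_{t+1,i}\le{}&(1-W)v_{t,i}\\
&+\sum_j\bigl(Kw_jv_{t,j}+w_j^2(\sigma^2+v_{t,j})\bigr).
\end{split}
\end{equation}
The choice $w=0$ shows that $v_{t,i}$ is nonincreasing in $t$.

\medskip
\begin{lemma}\label{lem:att}
Bayesian agents, with or without recall, are $1$-attentive, and so is the confidence rule. Strategic agents are $1/(1-\delta)$-attentive.
\end{lemma}

\pf
Suppose that~\eqref{eq:A1} holds at time $t$, and that agent $i$ holds an estimate $y$ with $\E(y-\theta)^2\le v_{t,i}$. Consider the trial estimate $(1-W)y+\sum_jw_ja_{t,j}$. Its error is a convex combination of $y-\theta$ and the $x_{t,j}-\theta$, plus the uncorrelated term $\sum_jw_j(u_{t,j}+\eps_{t,j})$. By convexity, its mean square is at most the right side of~\eqref{eq:A2}.

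For the confidence rule, this proves~\eqref{eq:A1} by induction, and~\eqref{eq:A2} holds by definition. For Bayesian agents, take $v_{t,i}=R_{t,i}$ and $y=x_{t,i}$. The trial estimate is a function of $\mathcal I_{t+1,i}$, so the conditional mean does at least as well.

For strategic agents, let $y$ be the conditional mean of $\theta$ given the history of $i$ at time $t$, and let $v_{t,i}$ be its mean squared error. Her equilibrium loss is finite, since she could always announce $0$. She could also follow her strategy before time $t$ and announce $y$ forever after, which leaves her earlier losses unchanged. Hence $\delta^tR_{t,i}\le\delta^tv_{t,i}/(1-\delta)$. This is~\eqref{eq:A1}, and the trial estimate again gives~\eqref{eq:A2}.
\epf

\subsection{Our Results}

\begin{theorem}\label{thm:flow}
In every $K$-attentive process, on every network, for all $t\ge0$ and $i>0$,
$$
\frac{e^{-14n}K^{-4n}}{\Lambda(\tau_0+\tau F_{t,i})}
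\le R_{t,i}\le
\frac{14n^2K^{4n}(\sigma^2+\sigma_0^2)}{F_{t,i}}.
$$
\end{theorem}
\medskip

Since also $R_{t,i}\le K\sigma_0^2$, the error is of order $1/(1+F_{t,i})$, uniformly over networks and times. The theorem is derived from Lemmas~\ref{lem:cut} and~\ref{lem:info}. For $K=1$, the order $n^2$ in the upper bound is optimal (Section~\ref{sec:price}).

\medskip
\begin{corollary}\label{cor:main}
(a) An attentive process reaches truthful consensus if and only if every agent has a directed path to $0$ in $G_\infty$. In that case the estimates also converge almost surely, both for Bayesian agents with recall and for the confidence rule.

(b) Let $K=1$. If every agent has a path to $0$ in the union of the graphs of each window $[k\kappa,(k+1)\kappa)$, then
$$R_{t,i}\le\frac{14n^2(\sigma^2+\sigma_0^2)}{\lfloor t/\kappa\rfloor-n+1}\qquad(t\ge n\kappa).$$
If $i$ hears the truth directly in each window, the bound holds with $n$ replaced by $1$.

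(c) For Bayesian agents and for the confidence rule, adding edges to the network multiplies no error by more than $\Lambda e^{18n}$.
\end{corollary}
\medskip

For comparison, let $d\ge3$ agents hear the truth and one another at every step. The rule of~\cite{WC} multiplies their common bias by $1-1/(\tau_0/\tau+d(t+1))$ at step $t$, so its squared error is $\Omega(t^{-2/d})$. Part~(b) gives $O(1/t)$, with a constant independent of $d$.

Now fix a Gaussian prior. Define the {\em price of forgetting} $\rho_n$ as the supremum, over all networks on $n$ agents and all $(t,i)$, of the error of Bayesian agents without recall divided by the error of Bayesian agents with recall.

\medskip
\begin{theorem}\label{thm:price}
We have $\rho_n\le e^{18n}$ for all $n$. There is an absolute constant $c>0$ such that $\rho_n\ge e^{cn^{1/3}}$ for all large~$n$.
\end{theorem}
\medskip

We do not determine the order of $\ln\rho_n$ within this range.

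\subsection{Useful Facts about Chains}\label{sec:chains}

If an agent occurs twice along a chain, the part in between can be deleted. Every chain thus contains one with the same destination and at most $n$ signals.

A set $S$ of signals {\em screens} $(t,i)$ if it meets every chain to $(t,i)$. Form the directed graph on the signals that has an arc from $(s,j)$ to $(s',k)$ whenever $k$ hears $j$ at time $s<s'$. Menger's theorem for this graph shows that, for $i>0$,
\begin{equation}\label{eq:menger}
F_{t,i}=\min\{|S|: S\text{ screens }(t,i)\}.
\end{equation}

The flow $F_{t,i}$ tends to infinity if $i$ has a path to $0$ in $G_\infty$, because that path yields chains in infinitely many disjoint time intervals. Otherwise the flow is bounded. Indeed, the agents reachable from $i$ in $G_\infty$ hear only finitely many signals from the other agents, and these signals screen $(t,i)$ for all $t$.

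Finally, under the window hypothesis of Corollary~\ref{cor:main}(b),
\begin{equation}\label{eq:window}
F_{t,i}\ge\lfloor t/\kappa\rfloor-n+1.
\end{equation}
To see this, let $S$ screen $(t,i)$, and let $U_s$ be the set of agents $j$ with a chain to $(s,j)$ that avoids $S$. This set is nondecreasing in $s$, contains $0$, and omits $i$ for $s\le t$. In each window completed by time $t$, an agent outside $U_{k\kappa}$ hears one inside. Either that signal belongs to $S$ or the set grows during the window, and it can grow at most $n-1$ times.

\section{The Variance Dynamics}\label{sec:var}

An attentive agent cannot keep hearing better informed neighbors without catching up with them. On the other hand, a chain from the truth to a poorly informed agent must contain steps at which the listener is much less informed than the speaker. Together these facts produce a cut that has few signals and accurate senders.

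\medskip
\begin{lemma}\label{lem:cut}
Let $b,L>0$ and $\eta:=b/(K^ne^L-1)$. In a $K$-attentive process, there is a finite set $S$ of signals that screens every $(t,i)$ with $v_{t,i}\ge b$ and satisfies
$$\sum_{(t,j)\in S}(Kv_{t,j}+\eta)\le Q,$$
where $Q:=4(\sigma^2+b)\,n^2(L+n\ln K+1)/L^2$.
\end{lemma}

\pf
Put $\omega=\sigma^2+b$ and $B=b+\eta=\eta K^ne^L$, and define
$$p_{t,i}=v_{t,i}+\eta,\qquad q_{t,j}=Kv_{t,j}+\eta.$$
A bar denotes truncation: $\bar p=\min\{p,B\}$. If $i$ hears $j$ at time $t$, let
$$\Delta_{t,i,j}=\bigl(\ln(\bar p_{t+1,i}/q_{t,j})\bigr)_+,$$
and let $\Delta_{t,i,j}=0$ otherwise.

\smallskip
{\em Step 1: one update.}
Fix $t$ and $i>0$. Write $p=p_{t,i}$, $p'=p_{t+1,i}$, $q_j=q_{t,j}$ and $J=\{j:\Delta_{t,i,j}>0\}$. For $j\in J$ we have $q_j<p'$ and $v_{t,j}<b$. Adding $\eta$ to both sides of~\eqref{eq:A2}, we find that every admissible $w$ supported on $J$ satisfies
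\begin{equation}\label{eq:shift}
p'\le(1-W)p+\sum_{j\in J}(w_jq_j+\omega w_j^2).
\end{equation}
For $j\in J$ let $c_j=(p'-q_j)/(2\omega)$, and set
$$C=\sum_{j\in J}c_j,\qquad T=\omega\sum_{j\in J}c_j^2,\qquad r=p'/p\le1.$$
We claim that $T\le r(p-p')=p'(1-r)$. If $C\le1-r$, this follows from $T\le p'C/2$. Otherwise $\lambda:=1/(r+C)<1$, and the weights $w_j=\lambda c_j$ are admissible, with $1-W=\lambda r$. Then~\eqref{eq:shift} reads
$$0\le\lambda r(p-p')-2\lambda T+\lambda^2T,$$
which implies the claim. Dividing the claim by $p'^2$ gives
\begin{equation}\label{eq:onestep}
\sum_{j\in J}\Bigl(1-\frac{q_j}{p'}\Bigr)^2\le4\omega\Bigl(\frac1{p'}-\frac1p\Bigr).
\end{equation}

\smallskip
{\em Step 2: all updates.}
The inequality $\ln y\le(y-1)/\sqrt y$, valid for $y\ge1$, shows that for $j\in J$,
$$q_j\Delta_{t,i,j}^2\le\bar p'\Bigl(1-\frac{q_j}{\bar p'}\Bigr)^2\le\bar p'\Bigl(1-\frac{q_j}{p'}\Bigr)^2.$$
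By~\eqref{eq:onestep},
$$\sum_jq_j\Delta_{t,i,j}^2\le4\omega\int_{p'}^{p}\frac{\min\{y,B\}}{y^2}\,dy.$$
For a fixed agent, the intervals $[p',p]$ do not overlap and lie in $[\eta,\infty)$. The integral over $[\eta,\infty)$ equals $\ln(B/\eta)+1$. Therefore
\begin{equation}\label{eq:energy}
\sum_{t,i,j}q_{t,j}\Delta_{t,i,j}^2\le4\omega n(L+n\ln K+1).
\end{equation}

\smallskip
{\em Step 3: one chain.}
If $k$ hears $j$ at time $s$, then
$$\bar p_{s+1,k}\le Ke^{\Delta_{s,k,j}}\,\bar p_{s,j}.$$
This is trivial when $\bar p_{s,j}=B$, and otherwise follows from $q_{s,j}\le Kp_{s,j}$. Take a chain of at most $n$ signals to a pair $(t,i)$ with $v_{t,i}\ge b$. The value of $\bar p$ is $\eta$ at the truth and $B$ at $(t,i)$, and it does not increase while an agent waits. Summing along the chain, we obtain $B\le\eta K^n\exp(\sum\Delta)$, that is, $\sum\Delta\ge L$. By Cauchy--Schwarz, $\sum\Delta^2\ge L^2/n$.

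Give the signal $m=(t,j)$ the length
$$\ell_m=\frac n{L^2}\sum_i\Delta_{t,i,j}^2.$$
Every chain to a pair with $v_{t,i}\ge b$ now has total length at least $1$, while $\sum_mq_m\ell_m\le Q$ by~\eqref{eq:energy}.

\smallskip
{\em Step 4: rounding.}
Let $d_m\in[0,\infty]$ be the least length of a chain to the pair $m$. For $0\le y<1$, let
$$S_y=\{m: d_m\le y<d_m+\ell_m\}.$$
Consider a chain $m_1,\dots,m_k$ to a pair with $v_{t,i}\ge b$. We have $d_{m_1}=0$, $d_{m_{l+1}}\le d_{m_l}+\ell_{m_l}$ and $d_{m_k}+\ell_{m_k}\ge1$. The last $m_l$ with $d_{m_l}\le y$ therefore lies in $S_y$, so $S_y$ screens all the required pairs. Moreover,
$$\int_0^1\sum_{m\in S_y}q_m\,dy\le\sum_mq_m\ell_m\le Q.$$
Some $S_y$ thus has weight at most $Q$. It is finite because $q_m\ge\eta$.
\epf

We can now prove the upper bound of Theorem~\ref{thm:flow}. We may assume that $v_{t,i}>0$. Apply the lemma with $b=v_{t,i}$ and $L=1$. By~\eqref{eq:menger}, $F_{t,i}\le Q/\eta$. For $y=K^n\ge1$ we have $2+\ln y\le2y$ and $ey-1\le(e-1)y^2$. Since $8(e-1)<14$,
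\begin{equation}\label{eq:upper}
v_{t,i}F_{t,i}\le14n^2K^{3n}(\sigma^2+v_{t,i}).
\end{equation}
The bound follows from $v_{t,i}\le\sigma_0^2$ and $R_{t,i}\le Kv_{t,i}$.

For the confidence rule, convergence in mean square can be upgraded, however slow it is.

\medskip
\begin{lemma}\label{lem:as}
Under the confidence rule, if $V_t:=\sum_iv_{t,i}\to0$, then every $x_{t,i}$ tends to $\theta$ almost surely.
\end{lemma}

\pf
The vector $\bm z_t=(x_{t,i}-\theta)_{i>0}$ satisfies $\bm z_{t+1}=B_t\bm z_t+\bm n_t$. Here $B_t$ is deterministic and substochastic, and the $\bm n_t$ are independent centered Gaussian vectors. Let $w$ be the weights chosen by $i$ at time $t$, and put $\alpha=\sum_jw_j^2(\sigma^2+v_{t,j})$. Scaling $w$ down cannot lower her objective, so $2\alpha\le\sum_jw_j(v_{t,i}-v_{t,j})$. Hence
$$\E n_{t,i}^2\le\alpha\le v_{t,i}-v_{t+1,i}.$$
Let $X_{s,t}=\|\bm z_t-B_{t-1}\cdots B_s\bm z_s\|_\infty$. Each coordinate of the vector inside the norm is a centered Gaussian of variance at most $V_s-V_t$. Thus $\E X_{s,t}^4\le3n(V_s-V_t)^2$. Also $X_{s,t}\le X_{s,r}+X_{r,t}$ for $s\le r\le t$.

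We use the classical bisection argument (see~\cite{Mor}) to show that $M_{s,t}:=\max_{s\le r\le t}X_{s,r}$ satisfies
$$\|M_{s,t}\|_{L^4}\le7(3n)^{1/4}(V_s-V_t)^{1/2}.$$
This is trivial for $t=s$. For $t>s$, let $r\in[s,t-1]$ be the largest index with $V_s-V_r\le(V_s-V_t)/2$. Then $V_{r+1}-V_t\le(V_s-V_t)/2$ as well, and
$$M_{s,t}\le X_{s,r+1}+(M_{s,r}^4+M_{r+1,t}^4)^{1/4}.$$
Induction on $t-s$ gives the claim, because $1+7\cdot2^{-1/4}<7$.

It follows that $\sup_{t\ge s}\|\bm z_t\|_\infty\le\|\bm z_s\|_\infty+\sup_tM_{s,t}$ tends to $0$ in $L^2$ as $s\to\infty$. The left side is monotone in $s$, so it tends to $0$ almost surely.
\epf

\section{The Information Dynamics}\label{sec:info}

We next bound what an agent can learn through a cut. The point of the following lemma is that the number of signals enters only linearly. Any exponential gain must be paid for by the senders' errors.

\medskip
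\begin{lemma}\label{lem:info}
Suppose that a set $S$ of $N$ signals screens $(t,i)$, and let $P=\sum_{m\in S}\E(x_m+u_m-\theta)^2$. Then
$$R_{t,i}^{-1}\le\Lambda\,(\tau_0+\tau N)\,e^{1+\tau P}.$$
\end{lemma}

\pf
Let $Y=(a_m)_{m\in S}$. Let $Z$ consist of all private randomness and of the noises $\eps_m$ with $m\notin S$, so that $Z$ is independent of $\theta$.

A screened pair never belongs to agent $0$. If $(s,k)$ is screened and $k$ hears $j$ at time $r<s$, then $(r,j)$ is either in $S$ or screened. By induction on time, $x_{s,k}$ and $u_{s,k}$ are functions of $(Y,Z)$ for every screened pair. If $N=0$, this gives $R_{t,i}\ge\sigma_0^2$, so assume that $N\ge1$.

We use standard properties of entropy and mutual information~\cite{CT}. First,
$$I:=I(\theta;x_{t,i})\le I(\theta;Y\mid Z)\le h(Y)-h(Y\mid\theta,Z).$$
Order $S$ by time. Given $\theta$, $Z$ and the earlier coordinates of $Y$, the value $x_m+u_m$ is determined and $\eps_m$ is still $\mathcal N(0,\sigma^2)$. By the chain rule, $h(Y\mid\theta,Z)=\frac N2\ln(2\pi e\sigma^2)$.

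Let $Y'_1,\dots,Y'_N$ be the coordinates of $Y$ in an orthonormal basis whose first vector is $\bm1/\sqrt N$. Entropy is subadditive, and the Gaussian maximizes it for a given second moment. Therefore
\begin{equation}\label{eq:hadamard}
2I\le\sum_{k=1}^N\ln\bigl(\tau\,\E (Y'_k)^2\bigr).
\end{equation}
Put $\beta^2=\E(Y'_1-\sqrt N\theta)^2$. Since $\E\|Y-\theta\bm1\|_2^2=N\sigma^2+P$,
$$\sum_{k\ge2}\E (Y'_k)^2=N\sigma^2+P-\beta^2.$$
By $\ln y\le y-1$, the terms with $k\ge2$ contribute at most $1+\tau P-\tau\beta^2$ to~\eqref{eq:hadamard}. For the first term, Cauchy--Schwarz gives
$$\E (Y'_1)^2\le(\sqrt N\sigma_0+\beta)^2\le(N\sigma_0^2+\sigma^2)(1+\tau\beta^2),$$
so it contributes at most $\ln(1+\tau N\sigma_0^2)+\tau\beta^2$. Altogether,
$$2I\le\ln(1+\tau N\sigma_0^2)+1+\tau P.$$
The lemma follows from
$$R_{t,i}\ge\frac{e^{2h(\theta\mid x_{t,i})}}{2\pi e}=\frac{\sigma_0^2}{\Lambda}\,e^{-2I}.$$
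\epf

A minimum cut may have inaccurate senders, so it is not enough to apply Lemma~\ref{lem:info} to it. We first replace those senders by means of Lemma~\ref{lem:cut}.

Let $F=F_{t,i}$. If $F=0$, the empty set screens $(t,i)$, and the lower bound of Theorem~\ref{thm:flow} follows at once. Otherwise, let $S_0$ be a set of $F$ signals that screens $(t,i)$. Let $S_1$ be the set given by Lemma~\ref{lem:cut} for
$$b=\frac{\sigma^2}{KF},\qquad L=4n.$$
Then $Q\le A\sigma^2$, where $A:=(4n+n\ln K+1)/2$ satisfies $1\le A\le3nK$. Define
$$S=S_1\cup\{m\in S_0: v_m<b\}.$$
This set screens $(t,i)$. Indeed, a chain to $(t,i)$ contains some $m\in S_0$. If $v_m\ge b$, the part of the chain before $m$ is a chain to the pair $m$, and so it meets $S_1$.

By~\eqref{eq:A1} and Lemma~\ref{lem:cut},
\begin{align*}
P&\le2\sum_{m\in S}Kv_m\le2(KbF+Q)\le2(1+A)\sigma^2,\\
N&\le F+Q/\eta\le F+AKF(K^ne^{4n}-1)\\
&\le3nK^{n+2}e^{4n}F.
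\end{align*}
Thus $e^{1+\tau P}\le e^{4n+4}K^n$, and Lemma~\ref{lem:info} yields
\begin{align*}
R_{t,i}^{-1}&\le3n\,e^{8n+4}K^{2n+2}\,\Lambda(\tau_0+\tau F)\\
&\le e^{14n}K^{4n}\,\Lambda(\tau_0+\tau F).
\end{align*}
This completes the proof of Theorem~\ref{thm:flow}.
\epf

For $K=1$, the two bounds can be put in a form whose constants do not involve $\sigma_0/\sigma$. Taking $w_j=1$ in~\eqref{eq:A2} gives $v_{s+1,k}\le2v_{s,j}+\sigma^2$ whenever $k$ hears $j$ at time $s$. If $F_{t,i}\ge1$, a chain of at most $n$ signals then shows that $\sigma^2+v_{t,i}\le2^n\sigma^2$. By~\eqref{eq:upper},
$$v_{t,i}(\tau_0+\tau F_{t,i})\le1+14n^22^n\le e^{4n},$$
which is also true when $F_{t,i}=0$. Every $1$-attentive process therefore satisfies
\begin{equation}\label{eq:twosided}
\Lambda^{-1}e^{-14n}\le R_{t,i}\,(\tau_0+\tau F_{t,i})\le e^{4n}.
\end{equation}
This proves the upper bound of Theorem~\ref{thm:price}.

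\medskip
\noindent{\em Proof of Corollary~\ref{cor:main}.}
The equivalence in (a) follows from Theorem~\ref{thm:flow} and Section~\ref{sec:chains}. Almost sure convergence follows from the martingale convergence theorem for Bayesian agents with recall, and from~\eqref{eq:upper} and Lemma~\ref{lem:as} for the confidence rule.

The first bound in (b) follows from~\eqref{eq:window}. For the second, observe that~\eqref{eq:upper} was derived from~\eqref{eq:A2} alone, and that the numbers $v_{t,i}$ still satisfy~\eqref{eq:A2} on the subnetwork induced by $\{0,i\}$. Part (c) follows from~\eqref{eq:twosided}, since adding edges cannot decrease the flow.
\epf

\section{The Price of Forgetting}\label{sec:price}

In this section the prior is Gaussian and the agents are Bayesian, so all estimates and signals are jointly Gaussian. Either reporting convention may be used. We prove the following lemma.

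\medskip
\begin{lemma}\label{lem:code}
For every large integer $D$, there are a network on $O(D^3)$ agents, a pair $(t,i)$ and a number $N\ge F_{t,i}$ such that
\begin{align*}
R_{t,i}^{-1}&\le\tau_0+\tau N&&\text{without recall},\\
R_{t,i}^{-1}&\ge e^{\Omega(D)}(\tau_0+\tau N)&&\text{with recall}.
\end{align*}
The implied constants are absolute.
\end{lemma}

\pf
Consider an agent whose posterior variance is $v<\sigma_0^2$. Her estimate can be written as $c(\theta+\xi)$, where $c=1-v/\sigma_0^2$, the variable $\xi$ is independent of $\theta$, and
\begin{equation}\label{eq:residual}
1/v=\tau_0+1/\Var\xi.
\end{equation}
Call $\xi$ her {\em residual}; the truth has residual $0$. Her signal divided by $c$ is $\theta+\xi+\zeta$, where the noise $\zeta$ is {\em fresh}, meaning independent of everything earlier. Its variance is at least $\sigma^2$ and tends to $\sigma^2$ as $\Var\xi\to0$. If an agent conditions on observations $\theta+\xi_1,\dots,\theta+\xi_k$, with $(\xi_l)$ independent of $\theta$, her residual is the affine combination of the $\xi_l$ of least variance.

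We first design an idealized {\em circuit}. This is an acyclic graph whose edges carry resistances $r\ge0$. Through an edge to $j$, a node observes $\theta+\xi_j+\zeta$, with $\zeta$ fresh of variance $r$. Her residual is again the affine combination of least variance. At every node below, the errors of the observations have a nonsingular covariance matrix, so the weights depend continuously on that matrix. The order in which we list the edges matters only in Step~4.

\smallskip
{\em Step 1: an amplifier.}
Take an input node with residual $\xi$ of variance $\nu>0$. A {\em gadget} consists of five new nodes, with resistances shown in parentheses:
\begin{itemize}
\item $z$ hears the input $(r)$;
\item $y_1$ hears $z$ $(0)$, then the truth $(5r)$;
\item $y_2$ and $y_3$ each hear $z$ $(0)$, then the input $(r)$;
\item the output $o$ hears $y_2$, $y_3$, then $y_1$ (all $0$).
\end{itemize}
The four noisy observations have errors $\xi+\zeta_0$, $\zeta_1$, $\xi+\zeta_2$ and $\xi+\zeta_3$. In the limit $\nu/r\to0$, the residuals are
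$$\xi_{y_1}=\frac{5\zeta_0+\zeta_1}6,\qquad\xi_{y_k}=\frac{\zeta_0+\zeta_k}2\quad(k=2,3),$$
and
\begin{align*}
\xi_o&=(-\xi_{y_1}+5\xi_{y_2}+5\xi_{y_3})/9\\
&=(25\zeta_0-\zeta_1+15\zeta_2+15\zeta_3)/54.
\end{align*}
This combination is optimal because it has the same covariance, $10r/27$, with each $\xi_{y_k}$. The observation of the truth receives a negative weight, so the total weight on the input is $55/54$. By continuity, we can fix the ratio $r/\nu$ so large that
$$\xi_o=g\xi+\zeta,\qquad\Var\zeta=M\nu,$$
where $\zeta$ is fresh and $g>1$, $M>0$ are absolute constants.

A {\em stage} consists of $U=\lceil2MD\rceil$ gadgets with a common input and a collector who hears their outputs with resistance $0$. By symmetry she takes the average, which multiplies the variance by $g^2+M/U$. An {\em amplifier} consists of $D$ stages in series, each tuned to the variance of its own input. Put $\Gamma=g^D$ and assume that $\Gamma\ge2$. The output has residual $\Gamma\xi+\zeta$, with $\zeta$ independent of $\xi$, and variance at most $\Gamma^2\nu(1+M/U)^D\le2\Gamma^2\nu$. Hence $\Var\zeta\le\Gamma^2\nu$.

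\smallskip
{\em Step 2: feedback.}
We create nodes $A_0,\dots,A_D$, whose residuals have variances $\nu_0,\dots,\nu_D$. Node $A_0$ hears the truth with resistance $1$. Given $A_k$, we attach a new amplifier to her. Node $A_{k+1}$ hears its output with resistance $\Gamma^2\nu_k$, and then hears $A_k$ with resistance $0$. This imitates one round of the Schalkwijk--Kailath scheme. The circuit has $O(D^3)$ nodes.

The two observations of $A_{k+1}$ have errors $\Gamma\xi+\zeta'$ and $\xi$, where $\zeta'$ is independent of $\xi$ and $\Var\zeta'\le2\Gamma^2\nu_k$. Therefore
$$\frac1{\nu_{k+1}}=\frac1{\nu_k}+\frac{(\Gamma-1)^2}{\Var\zeta'}\ge\frac9{8\nu_k}.$$
The {\em bottleneck} consists of the edges through which the set $\{A_0,\dots,A_D\}$ hears the other nodes. The sum of their reciprocal resistances is $\Sigma=1+\Gamma^{-2}\sum_{k<D}\nu_k^{-1}$, and
\begin{equation}\label{eq:gain}
\nu_D\Sigma\le(8/9)^D+8g^{-2D}=e^{-\Omega(D)}.
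\end{equation}

\smallskip
{\em Step 3: the network, with recall.}
Let $H$ be a large integer. Process the nodes one at a time, each after all the nodes she hears, and process her edges in the order listed. An edge becomes a {\em session}: a run of consecutive time steps in which it is the only edge present. The session lasts $\lceil H/r\rceil$ steps if $r>0$, and $H^2$ steps if $r=0$. The sender's estimate stays fixed throughout.

Let $t$ be the final time and $i=A_D$. The bottleneck carries $N=(1+o(1))H\Sigma$ signals as $H\to\infty$. These screen $(t,i)$, so $F_{t,i}\le N$.

For an agent with recall, the averages of her sessions are a sufficient statistic. The network thus behaves exactly like a circuit whose resistances are the noise variances of the normalized averages. By continuity and induction along the processing order, these resistances and the covariances of all final residuals, multiplied by $\tau H$, converge to those of the ideal circuit. By~\eqref{eq:residual},
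$$R_{t,i}^{-1}=(1+o(1))\frac{\tau H}{\nu_D}=(1+o(1))\frac{\tau_0+\tau N}{\nu_D\Sigma}.$$
Together with~\eqref{eq:gain}, this proves the second assertion.

\smallskip
{\em Step 4: the same network, without recall.}
During her first session, an agent keeps a running average. She ends it with the sender's residual plus the mean of the noises, and the variance of her residual never increases afterwards. By induction along the processing order, these variances are $O(1/H)$. We take $H$ so large that they are at most $\sigma^2$.

In a later session, a signal from a sender with residual $\xi'$ replaces $\xi$ by $(1-w)\xi+w(\xi'+\zeta)$ for some real $w$. The new variance is at least $w^2\sigma^2$, so $w\le1$. The whole session therefore acts as
\begin{equation}\label{eq:session}
\xi\mapsto\lambda\xi+(1-\lambda)\xi'+\text{fresh noise},\qquad\lambda\ge0.
\end{equation}

The residual of a node in a stage is a multiple of the stage's input residual plus noise created inside the stage. Call the multiplier her {\em gain}. The nodes $z$, $y_2$ and $y_3$ have gain $1$. By~\eqref{eq:session}, $y_1$ has gain $\beta\ge0$, and $\beta\le1$ because hearing the truth cannot increase her variance. The output $o$ has gain $1$ until she hears $y_1$, and then has gain $\beta+\lambda(1-\beta)\ge0$. All gadgets in a stage have the same gain, which the collector inherits.

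Hence, if $A_k$ has residual $\xi$, her amplifier produces $\Gamma'\xi+\zeta$, with $\Gamma'\ge0$ and $\zeta$ independent of $\xi$. Let $N_k$ be the length of the first session of $A_{k+1}$. At its end her residual is $\Gamma'\xi+\zeta'$, where $\zeta'$ is independent of $\xi$ and $\Var\zeta'\ge\sigma^2/N_k$. By~\eqref{eq:session}, her final variance is at least
$$(1-\lambda)_+^2\Var\xi+\frac{\lambda^2\sigma^2}{N_k}\ \ge\ \Bigl(\frac1{\Var\xi}+\tau N_k\Bigr)^{-1}.$$
Each bottleneck signal thus adds at most $\tau$ to the precision, and the same is true of those heard by $A_0$. By~\eqref{eq:residual}, $R_{t,i}^{-1}\le\tau_0+\tau N$.
\epf

Adding idle agents to the network of Lemma~\ref{lem:code} completes the proof of Theorem~\ref{thm:price}. The lemma also shows that the factor $e^{14n}$ in Theorem~\ref{thm:flow} cannot be replaced by a polynomial.
\epf

We close by showing that the factor $n^2$ in the upper bound of Theorem~\ref{thm:flow} is needed, even with recall. Let each agent $k$ hear only $k-1$, at every step. Then $F_{t,n}=t-n+1$ for $t\ge n$.

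The error $\theta-x_{t,k-1}$ is independent of $x_{t,k-1}$ and of all the signals that $k-1$ emits up to time $t$. It follows that
$$\gamma:=R_{t,k}-R_{t,k-1}=\E(x_{t,k-1}-x_{t,k})^2\ge0.$$
The innovation $a_{t,k-1}-x_{t,k}$ has covariance $\gamma$ with $\theta$ and variance at least $\gamma+\sigma^2$, so
$$R_{t+1,k}\ge R_{t,k}-\frac{\gamma^2}{\gamma+\sigma^2}.$$
On the region $\gamma\ge0$, the right side is nondecreasing in both $R_{t,k}$ and $R_{t,k-1}$.

Let $t_0=\max\{n,\,n^2\sigma^2/(4\sigma_0^2)\}$ and $s=t+t_0$. We claim that $R_{t,k}\ge\sigma^2k^2/(4s)$. This holds for $t=0$ and for $k=0$. By monotonicity, the inductive step reduces to
$$\frac{(2k-1)^2}{16s^2}\le\frac{k^2}{4s(s+1)},$$
which is true for $s\ge k$. Consequently,
$$\liminf_{t\to\infty}F_{t,n}R_{t,n}\ge\frac{n^2\sigma^2}4,$$
whereas~\eqref{eq:upper} bounds the upper limit by $14n^2\sigma^2$.

\end{document}
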